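# Definable Solutions of Defunctionalized Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The defunctionalization algorithm of Pham, Ramsay and Ong turns higher-order constrained Horn clauses into first-order clauses over a datatype of closures. A solver that reports its models as formulas needs the output to have a solution *definable* in the first-order theory of that datatype. We ask whether the existence of such a solution can be decided.

We work over finite background structures, where solvability itself is decidable, with preprocessed programs that have no arguments of propositional sort. First-order predicates count as order 2. The question is decidable for programs of order at most 3, and it is $\Sigma^0_1$-complete for every bound on the order from 4 upwards. The reduction at order 4 exploits the algorithm's use of a single sort for all closures. With a separate closure sort for each source sort, the question is still decidable up to order 3, and it is $\Sigma^0_1$-complete from order 5. Order 4 is left open for this variant. All instances produced by our reductions are solvable.

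## 1 Introduction

### 1.1 Background

Higher-order constrained Horn clauses [4] express safety properties of functional programs. Pham, Ramsay and Ong [16] solve them by representing partial applications as elements of an algebraic datatype and passing the resulting first-order clauses to Z3. They observe that Z3 times out on some outputs, and they suggest further study of the theory of closures.

Preserving solvability is only part of what this method needs. A solver that searches for invariants in first-order logic can find one only if some solution is described by a formula. Failure may therefore mean either that the search was inadequate or that there was nothing to find. Can an algorithm tell these cases apart?

To isolate the effect of closures, we take the background structure to be finite. All monotone sort frames are then finite, so the least model of the source program is computable. The theory of closures is decidable too. Nevertheless, the answer is no as soon as programs have order 4.

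### 1.2 Related work

**Invariants over closures and datatypes.** Bjørner, McMillan and Rybalchenko [1] give a program with recursive closures whose encoding Z3 cannot solve directly. The closest work to ours is by Kostyukov, Mordvinov and Fedyukovich [9]. They use pumping lemmas to show that particular clause systems have tree-automaton invariants but no first-order ones. Lemmas 2 and 4 below are pumping arguments of the same kind. Katsura et al. [7] address this limitation by synthesizing catamorphisms. We know of no earlier classification of the corresponding decision problem for defunctionalized programs.

**Existence of invariants.** Undecidability is known for several logics of linked structures [15] and for polyhedral invariants of linear programs [14]. Those classes of programs can simulate counter machines. Our source programs have decidable safety, so the computation has to be encoded in what an invariant must remember.

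**Techniques.** Our order-5 reduction permits simulation errors but ensures that a bounded run makes only finitely many. This principle is familiar from lossy counter machines [12].

Our decision procedure treats a class of monadic shallow linear clauses (see [6]). It reduces definability to inspection of terms to a fixed depth, an abstraction going back to Sato and Tamaki [17]. It then uses a typability game in the style of [8], with size-change threads [10]. Replacing a boundedness condition by an $\omega$-regular one through finite-memory determinacy is an idea used in [2].

### 1.3 Contributions

For the source problems of Section 2.1, existence of a definable solution has the following status.

| Bound on the order | Algorithm of [16] | Variant with sorted closures |
|---|---|---|
| at most 3 | decidable | decidable |
| 4 | $\Sigma^0_1$-complete | open |
| 5 or more | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |

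At order 5 we prove a stronger separation: the positive instances have a solution in which only finitely many calls are false. At order at most 3 we also show that comparing closures for equality never helps in describing the false calls.

### 1.4 Outline

Section 2 fixes definitions, and Section 3 works through an example. Section 4 presents the two reductions, and Section 5 the decision procedure. Section 6 concludes. Appendices A, B and C contain the deferred proofs for Sections 2, 4 and 5, respectively.

## 2 Preliminaries

### 2.1 Source problems

The background structure is a finite nonempty set $A$ of individuals, given as part of the input. Every individual has a name. Constraints are equalities between individuals, true and false.

Relational sorts have the form $\sigma_1\to\dots\to\sigma_m\to o$ with $m\ge1$, where each $\sigma_i$ is $\iota$ or a relational sort. Thus $o$ is not an argument sort. As in [16], base sorts have order 1, and
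$$\mathrm{ord}(\sigma\to\tau)=\max\{\mathrm{ord}(\sigma)+1,\ \mathrm{ord}(\tau)\}.$$

A *source problem* consists of well-sorted equations $X\,x_1\cdots x_m=F$, one for each top-level variable $X$, and a goal. Bodies and the goal are built from constraints and *atoms* using $\land$, $\lor$ and $\exists_\iota$. An atom is an applicative term of sort $o$ headed by a relational variable. This is the form left by the preprocessing of [16].

The *order* of the problem is the largest order of a top-level variable. The problem is *solvable* if the goal is false in the least monotone model.

### 2.2 Target problems

Let $X$ have arity $m$. Consider an expression $X\,t_1\cdots t_j$, where $t_i\in A$ if the $i$th parameter has sort $\iota$, and $t_i$ is a closure otherwise. It is a *closure* if $j<m$ and a *call* if $j=m$. We regard both as finite trees over a finite alphabet. The root label records $X$, $j$ and the individual arguments. The closure arguments are the children.

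The algorithm of [16] puts all closures in one sort, **closr**. A parameter can therefore be filled by a closure of the wrong source sort. We call its output the *single-sorted target*. The *sorted target* has one closure sort for each source sort and contains only well-sorted closures.

In either target, the clauses say the following.

- $Apply(t,u,t\,u)$ holds whenever $t\,u$ is a closure.
- $IOMatch(t,u)$ holds whenever $t\,u$ is a call whose translated body holds.

An atom is translated using $IOMatch$ for its outermost application and $Apply$ for all the others. A *solution* satisfies these clauses and falsifies the translated goal.

It is convenient to describe a solution by its false calls. Given a call $c$, substitute its arguments into the body of its head variable, expand the quantifiers and evaluate the constraints. An atom is *stuck* if an inner application fails to produce a closure, or the outermost application fails to produce a call. Replace stuck atoms by false. The result is a positive Boolean formula $\mathrm{body}(c)$ over calls. Treat the goal in the same way.

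A set $N$ of calls *refutes* a formula if that formula is false when exactly the calls in $N$ are false. It is a *trap* if it refutes $\mathrm{body}(c)$ for every $c\in N$. A *certificate* is a trap that refutes the goal.

### 2.3 Definability

"Definable" means first-order definable in the structure of individuals and closures, with its constructors and equality. A set $N$ of calls is definable if the pairs $(t,u)$ with $t\,u\in N$ are.

**Lemma 1.** A target has a solution if and only if it has a certificate. It has a definable solution if and only if it has a definable certificate.

We use the classical quantifier elimination theorem for term algebras [11, 5]. The first-order theory of ground terms over a finite many-sorted signature is decidable. Every formula is equivalent to a Boolean combination of two kinds of condition on its free variables: that a given position carries a given label, and that two given positions carry equal subterms.

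The *$k$-profile* of a term records the labels at positions of depth at most $k$, and which of those positions carry equal subterms. By quantifier elimination, a set of calls is definable exactly when, for some $k$, membership depends only on the $k$-profile. By decidability, candidate solutions can be checked, so existence of a definable solution is in $\Sigma^0_1$.

A *pattern* is a term that may contain variables of infinite sorts. Leaves have height 0. A pattern is *$k$-deep* if it has no variable at depth at most $k$. Its $k$-profile is then defined using syntactic equality.

**Lemma 2.**

(a) Let $g$ be a subterm of a ground term $t$ that does not occur at depth at most $k$. Replacing all occurrences of $g$ by one variable gives a $k$-deep pattern with the $k$-profile of $t$.

(b) Given finitely many $k$-deep patterns, substituting for one variable a ground term higher than all of them preserves their $k$-profiles.

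The next lemma explains why all our examples are solvable.

**Lemma 3.** Let $\mathcal X$ be a set of top-level variables whose bodies mention no top-level variable outside $\mathcal X$ and are false whenever all their atoms are false. If the goal is an atom built from $\mathcal X$ and individuals, then the source problem and both targets are solvable.

## 3 A concrete example

Consider the goal $Grow\ Zero\ a$, for some $a\in A$, and the program

```text
Zero z   = false
Succ r z = r z
Grow r z = r z ∨ Grow (Succ r) z
```

The set of all calls is a definable certificate.

Now add the unused equation $One\ z=\mathrm{true}$. The problem remains solvable by Lemma 3. Every certificate contains $(Succ^j\,Zero)\,a$ for all $j$, and none contains $One\ a$. By the following lemma, no certificate is definable.

**Lemma 4.** Suppose that a program contains $Zero$ and $Succ$ as above, and let $N$ be a trap determined by $k$-profiles. If $(Succ^j\,Zero)\,a\in N$ for some $j>k$, then $t\,a\in N$ for every closure $t$ such that $t\,a$ is a call.

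*Proof.* In $(Succ^j\,Zero)\,a$ and $(Succ^j\,t)\,a$, the positions of depth at most $k$ form a chain with the same labels and no equalities. Hence the second call belongs to $N$. Apply the trap property $j$ times. ∎

The lemma has two uses. If $One$ is present, it bounds the numerals that a definable certificate can call. Otherwise, it can force a certificate to account for closures that the program never constructs. Each use leads to a reduction.

## 4 Undecidability

### 4.1 Well-sorted closures

A *cellular rule* consists of a finite alphabet $A$, a letter $\square\in A$, and a partial function
$$\delta:(A\cup\{\#\})\times A\times(A\cup\{\#\})\rightharpoonup A .$$
For a word $w=w_1\cdots w_n$, put $w_0=w_{n+1}=\#$. The word $\delta(w)$ has letters $\delta(w_{i-1},w_i,w_{i+1})$, provided all are defined. Call $n\ge1$ *good* if $\delta^j(\square^n)$ is defined for every $j$.

Existence of a good $n$ is $\Sigma^0_1$-hard. Take a Turing machine on a one-way infinite tape, make it count its steps, and let it idle after halting. It then uses bounded space exactly when it halts. Let $\delta$ turn $\square^n$ into the initial configuration, simulate subsequent steps, and be undefined when the head would leave the $n$ cells.

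**The program.** Take $A$ as the background, and put
$$R=\iota\to o,\qquad K=R\to R\to\iota\to o,\qquad L=K\to o.$$
These sorts have orders 2, 3 and 4. Include $Zero$, $Succ$ and $One$, and identify $Succ^j\,Zero$ with the number $j$. Below, $a,b,x,y$ have sort $R$, $c$ has sort $\iota$, $f$ has sort $K$, and $l,old,new$ have sort $L$.

```text
Nil f          = false
Cons a b c l f = f a b c ∨ l f
Wipe l f       = l (Blank f)
Blank f a b c  = f a b □
```

A list supplies its *cells* $(a,b,c)$ to $f$. We call $(a,b)$ the *key* of the cell and $c$ its letter. $Wipe$ changes every letter to $\square$.

The control states are $\mathsf{start}$, $\mathsf{dirty}$, and the pairs $(u,v)\in(A\cup\{\#\})\times A$. Each state $q$ has two equations:

```text
Scan_q x y old new =
    x □ ∨ y □ ∨ old (Offer_q x y old new) ∨ (Finish ∧ Insert(Zero))

Offer_q x y old new a b c =
    (⋁_{e∈A} (c = e ∧ Accept(e))) ∧ Merge ∧ Insert(b)
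```

The remaining names are abbreviations depending on $q$. Let `new[e]` mean `new` in state $\mathsf{start}$ and `Cons x y e new` otherwise.

```text
Insert(b) = Scan_dirty (Succ x) (Succ b) old new[□]

Merge     = true                                        q = start
          = Scan_dirty x y old new
              ∨ Scan_dirty a y old new                  otherwise

Accept(e) = Scan_(#,e) a b old new                      q = start
          = Scan_(v,e) a b old new[δ(u,v,e)]            q = (u,v)
          = Scan_dirty a b old new[□]                   q = dirty

Finish    = true                                        q = start
          = Scan_start Zero Zero new[δ(u,v,#)] Nil      q = (u,v)
          = Scan_start Zero Zero (Wipe new[□]) Nil      q = dirty
```

An abbreviation that uses an undefined value of $\delta$ stands for true. The goal is `Scan_start Zero Zero Nil Nil`. The problem has order 5, and Lemma 3 applies with every variable except $One$.

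**How it works.** Think of a certificate as a strategy for Prover, who chooses at conjunctions, against Opponent, who chooses at disjunctions. In each *round*, Opponent offers cells of $old$ to be copied into $new$. The pair $(x,y)$ is the key of a cell that is waiting to be written.

The program cannot check that cells are offered in the right order. Instead, Prover may object to a repeated cell by Merge, or to an omitted cell by Insert. An objection restarts the simulation in the next round. Justified objections allow all keys to stay within $a+b\le n+1$. Unjustified objections enlarge the region below the keys, which a definable certificate can afford only finitely often.

**Lemma 5.** If some $n$ is good, both targets have a finite certificate.

**Lemma 6.** If either target has a definable certificate, some $n$ is good.

These lemmas give the first result.

**Theorem 1.** For source problems of order at most 5, existence of a definable solution is $\Sigma^0_1$-complete, for both the single-sorted and the sorted target. Hardness holds on solvable problems. It also holds for any class of definable certificates that includes all finite ones.

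For example, it is undecidable whether some certificate is determined by the labels up to a finite depth. Theorem 1 also excludes a computable bound on the size of a smallest definable solution, since such a bound would leave finitely many candidates to check.

### 4.2 Ill-sorted closures

Consider deterministic two-counter machines in which each state has one of three instructions:

- $\mathrm{inc}(q')$ increments the first counter and goes to $q'$.
- $\mathrm{swap}(q')$ exchanges the counters and goes to $q'$.
- $\mathrm{test}(q',q'')$ goes to $q'$ if the first counter is zero, and otherwise decrements it and goes to $q''$.

It is $\Sigma^0_1$-hard to decide whether the run from state $q_0$ with zero counters visits finitely many configurations. To see this, apply Minsky's simulation [13] to a machine that counts its steps, and swap forever after halting.

Let $A$ consist of the machine states and five further individuals: $\mathsf{go},\mathsf{check},\mathsf{isZ},\mathsf{isS},\mathsf{scan}$. Let $R_n$ be the sort that takes $5n$ arguments of sort $R$ and returns $R$. It has order at most 3.

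A *block* $\mathbf x$ is a sequence of five parameters $x^0:R_0,\dots,x^4:R_4$. For an untyped applicative expression over block names, with $n\le4$ arguments at each head, define a well-sorted term of sort $R$ by
$$\langle x\,e_1\cdots e_n\rangle=x^n\,\langle e_1\rangle^{\times5}\cdots\langle e_n\rangle^{\times5}.$$
Here $t^{\times5}$ means five consecutive copies of $t$. In the single-sorted target, all five parameters of a block can hold the same closure. The term then performs untyped application.

Take the three equations of Section 3, without $One$, and the goal $Grow\ Zero\ \mathsf{go}$. Add the following equations, in which `p`, `u`, `s` and `y` are blocks.

```text
Z u s y z   = z = isZ
            ∨ (z = go ∧ ⟨u u s u⟩ check)
            ∨ (z = check ∧ ⟨u u s u⟩ isZ ∧ ⟨s u u s u⟩ isS
                         ∧ ⟨u u s u⟩ q0)
            ∨ Step

S p u s y z = z = isS ∨ (z = scan ∧ ⟨p u s y⟩ scan) ∨ Step

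T u s y z   = z = scan
```

Let $me$ stand for $u$ in $Z$ and for $(s\,p)$ in $S$. Step abbreviates
$$\bigvee_q\big(z=q\land(\langle me\,u\,s\,y\rangle\,\mathsf{scan}\lor \mathrm{Next}_q)\big),$$
where $q$ ranges over machine states and $\mathrm{Next}_q$ is as follows.

| Instruction | $\mathrm{Next}_q$ |
|---|---|
| $\mathrm{inc}(q')$ | $\langle s\,me\,u\,s\,y\rangle\,q'$ |
| $\mathrm{swap}(q')$ | $\langle y\,u\,s\,me\rangle\,q'$ |
| $\mathrm{test}(q',q'')$, in $Z$ | $\langle u\,u\,s\,y\rangle\,q'$ |
| $\mathrm{test}(q',q'')$, in $S$ | $\langle p\,u\,s\,y\rangle\,q''$ |

The problem has order 4. Lemma 3 applies with $\mathcal X=\{Zero,Succ,Grow\}$. In particular, the entire machine lies in code that the goal cannot reach.

**Lemma 7.** The single-sorted target has a definable certificate if and only if the run visits finitely many configurations.

This proves the second result.

**Theorem 2.** For source problems of order at most 4, existence of a definable solution of the single-sorted target is $\Sigma^0_1$-complete. Hardness holds on solvable problems.

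## 5 Decision procedure

### 5.1 Preprocessing

A *flat system* has a finite many-sorted signature with inhabited sorts, and finitely many unary predicates. For each predicate $q$ and each $n$-ary constructor $f$ of its sort, it gives a positive Boolean formula $\varphi_{q,f}$. The atoms of this formula have the form $q'(s)$, where $s$ is a term over $x_1,\dots,x_n$.

A set $N$ of ground atoms is a trap if it refutes $\varphi_{q,f}[\bar t]$ whenever $q(f(\bar t))\in N$. One distinguished sort has a single element $\star$ and a single predicate $\mathsf{goal}$. A certificate is a trap containing $\mathsf{goal}(\star)$.

Write $t\equiv_j t'$ if the terms have the same sort and the same labels at all depths less than $j$. A set of atoms is *local* if, for some $j$, membership of $q(t)$ depends only on $q$ and the $\equiv_j$-class of $t$.

**Lemma 8.** From either target of a source problem of order at most 3, one can compute a flat system with these properties:

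- A definable certificate of the target yields a certificate determined by $k$-profiles, for some $k$.
- A local certificate yields a certificate of the target determined by the labels up to some depth.

### 5.2 Elimination of equality

**Lemma 9.** In a flat system, every trap determined by $k$-profiles is contained in a local trap.

It remains to decide whether a local certificate exists, without knowing its depth.

### 5.3 The algorithm

A *menu* $\mathcal V$ assigns to each sort a nonempty family of sets of predicates of that sort. At the sort of $\star$, the family is $\{\{\mathsf{goal}\}\}$. Informally, a menu promises that bounded inspection of any term establishes the falsity of all predicates in one of these sets.

A *rule* is a triple $(q,f,\Gamma)$, where $\Gamma$ is a set of *assumptions* $q'(x_i)$. It asserts that $q(f(\bar x))$ is false if all the assumptions are false. For a fixed menu, consider the following game. A round from $(q,f,\Gamma)$ has three moves.

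1. Opponent chooses $V(s)$ from the menu for each non-variable subterm $s$ of $\varphi_{q,f}$.
2. Prover chooses a set $\Delta$ of atoms on subterms of $\varphi_{q,f}$ that refutes this formula. Its atoms on variables must belong to $\Gamma$. For each $q'(g(\bar s))\in\Delta$ with $q'\notin V(g(\bar s))$, he names a rule $(q',g,\Gamma')$ such that $\Gamma'[\bar s]\subseteq\Delta$. The members of $\Gamma'[\bar s]$ are the *premises* of that atom.
3. Opponent chooses an atom for which a rule was named, and play continues from that rule.

A player who cannot move loses.

There is a *link* from $\alpha\in\Gamma$ to $\alpha'\in\Gamma'$ if $\alpha$ is reached from $\alpha'[\bar s]$ by passing to premises zero or more times. The link is *strict* if at least one such step is taken. Prover wins an infinite play if no path of links contains infinitely many strict links.

The arena is finite, and a Büchi automaton can guess a path violating this condition. By the Büchi–Landweber theorem [3], games on finite arenas with $\omega$-regular conditions have computable winning regions and finite-memory winning strategies. We can therefore compute the monotone operations
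$$[f](V_1,\dots,V_n)=\big\{q:\text{Prover wins some }(q,f,\Gamma)\text{ with }\Gamma\subseteq\{q'(x_i):q'\in V_i\}\big\}.$$

For a ground term $t$, let $\beta_0(t)$ be the menu at its sort, and put
$$\beta_{j+1}(f(\bar t))=\{[f](\bar V):V_i\in\beta_j(t_i)\text{ for all }i\}.$$
The menu is *justified* if there is $D\ge1$ such that, for every $t$, some member of $\beta_0(t)$ is contained in every member of $\beta_D(t)$.

**Lemma 10.** A flat system has a local certificate if and only if some menu is justified.

**Theorem 3.** For source problems of order at most 3, existence of a definable solution is decidable, for both targets. If one exists, there is a certificate determined by the labels up to some depth.

*Proof.* By Lemmas 1 and 8–10, it suffices to test each of the finitely many menus. For each sort $\sigma$, put
$$B_j(\sigma)=\{\beta_j(t):t\text{ has sort }\sigma\}.$$
The tuple $B_{j+1}$ is a computable function of $B_j$, and these tuples range over a finite set. Compute $B_1,B_2,\dots$ until one repeats, testing the justification condition at each stage. ∎

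## 6 Conclusion

### 6.1 Conclusion

Defunctionalization can turn an evidently safe program over finite data into clauses whose solutions cannot be expressed in their own first-order language. For the algorithm of [16] and the source problems considered here, this can be detected up to order 3 and at no higher order. Sorting the closures does not remove the undecidability in general.

### 6.2 Future work

**Sorted closures at order 4.** Theorem 1 needs a program to pass lists of numerals as arguments, while Theorem 2 needs ill-sorted closures. Neither construction settles the remaining case.

**Complexity.** The exact complexity at order 3 remains to be determined.

## A Supplements for the preliminaries

**Proof of Lemma 1.** Given a solution, shrink $Apply$ to the triples required by its clauses, and restrict $IOMatch$ to pairs that form calls. Bodies and the goal are monotone, so the result is still a solution. Both changes preserve definability.

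For an interpretation of this form, let $N$ be the set of calls on which $IOMatch$ is false. A translated atom is false exactly when it is stuck or evaluates to a member of $N$. Thus the interpretation is a solution exactly when $N$ is a certificate. It is definable exactly when $N$ is. ∎

**Proof of Lemma 2.** (a) The replacement sends equal subterms to equal patterns, and substituting $g$ back recovers the original subterms. It changes no label at depth at most $k$.

(b) Suppose that substituting $g$ for $x$ identifies two distinct subpatterns. Descend in both to a position where their root symbols differ. One side must be $x$, and the other is some $v\ne x$ with $v[g/x]=g$. If $v$ contains $x$, then $v[g/x]$ is higher than $g$. Otherwise it equals $v$, which is lower than $g$. Both cases are impossible. ∎

**Proof of Lemma 3.** Define *null* values by induction on sorts. Every individual is null, the null proposition is false, and a function is null if it maps null arguments to null values.

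At relational sorts, least elements are null and joins of null values are null. The hypotheses imply that the one-step consequence operator preserves nullness of the variables in $\mathcal X$. They are therefore null in the least model, so the goal is false.

In either target, the calls that mention only variables of $\mathcal X$ form a certificate. ∎

## B Supplements for undecidability

### B.1 Well-sorted closures

**Proof of Lemma 5.** Fix a good $n$. An *$i$-list* is built from $Nil$ by adding cells numbered $1,\dots,i$ with $Cons$, where the key $(a,b)$ of cell $j$ satisfies
$$a\le j,\qquad b\le n+1-j.$$
Its word consists of its letters in that order.

Say that $Scan_q\,x\,y\,old\,new$ has *index* $i\in\{0,\dots,n\}$ if the following hold.

1. Either $old=Nil$, or $old$ is an $n$-list, possibly under one $Wipe$. In the latter case its word $w$, after wiping, is some $\delta^j(\square^n)$.
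2. If $i=0$, then $q=\mathsf{start}$, $x=y=0$ and $new=Nil$.
3. If $i>0$, then $q\ne\mathsf{start}$, $x\le i$, $y\le n+1-i$, and $new$ is an $(i-1)$-list.
4. If $q=(u,v)$, then $old\ne Nil$, $(u,v)=(w_{i-1},w_i)$, and the word of $new$ is a prefix of $\delta(w)$.

There are finitely many indexed calls, and the goal has index 0. Let $N$ contain them. For each, also include the $Offer$ calls for all cells of $old$. Finally, include the finitely many intermediate calls obtained by unfolding $x\,\square$ and $y\,\square$, and by unfolding the call to $old$ down to those offers.

To show that $N$ is a trap, it remains to find a refuted conjunct for each offer and for the last disjunct of $Scan$. Suppose that cell $j$, with key $(a,b)$, is offered at index $i$.

- If $j\le i$, choose Merge. Here $q\ne\mathsf{start}$ and $a\le i$, so both resulting calls have index $i$.
- If $j=i+1$, choose Accept. Any required value of $\delta$ is defined because $n$ is good. The result has index $i+1$.
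- If $j\ge i+2$, choose Insert. We have $x+1\le i+1$ and $b+1\le n+2-j\le n-i$, so the result has index $i+1$.

For the last disjunct, choose Insert if $i<n$. Its result has index $i+1$, since $1\le n-i$. If $i=n$, choose Finish. It passes on an $n$-list whose word is $\delta(w)$, or a wiped $n$-list whose word is $\square^n$. The result has index 0.

All these calls are well-sorted, so $N$ is a finite certificate for both targets. ∎

**Proof of Lemma 6.** Let $N$ be a certificate determined by $k$-profiles. If it contains a $Scan$ call whose arguments $x,y$ are numerals, it contains $x\,\square$ and $y\,\square$. Since $One\ \square\notin N$, Lemma 4 gives
$$x,y\le k. \tag{1}$$

We construct an infinite sequence of $Scan$ calls in $N$, starting from the goal. Define the *region* of a list by
$$\mathrm{reg}(l)=\bigcup_{(a,b,c)\text{ a cell of }l}\{1,\dots,a\}\times\{1,\dots,b\}.$$
At the start of a round, enumerate the maximal points of $\mathrm{reg}(old)$ as $(a_1,b_1),\dots,(a_m,b_m)$, with $a_1<\dots<a_m$ and $b_1>\dots>b_m$. Call them *corners*. Each is the key of a cell, and we fix one such cell for each corner.

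At a $Scan$ call, offer the cell of the first corner with $a_j>x$. The corresponding $Offer$ call belongs to $N$ by the trap property. If there is no such corner, take the last disjunct of $Scan$. In either case $N$ refutes one of the conjuncts. Follow that conjunct, choosing its second call in the case of Merge. Finish ends the round.

Within a round, put
$$E=\mathrm{reg}(new)\cup(\{1,\dots,x\}\times\{1,\dots,y\}).$$
This set never shrinks. We claim the following invariants.

- (i) $E$ contains every point of $\mathrm{reg}(old)$ whose first coordinate is at most $x$.
- (ii) Outside state $\mathsf{start}$, we have $y>b_j$ whenever $a_j>x$.
- (iii) In state $\mathsf{dirty}$, $E$ contains a point outside $\mathrm{reg}(old)$.

They hold at the start of the round. When corner $j$ is offered, the columns $x+1,\dots,a_j$ of $\mathrm{reg}(old)$ have height exactly $b_j$. There are three moves to check.

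- Accept changes $(x,y)$ to $(a_j,b_j)$. This covers those columns, and $b_j$ exceeds the height of every later corner.
- Insert changes it to $(x+1,b_j+1)$. This covers the next column and adds a point above it. It also gives (ii).
- Merge changes it to $(a_j,y)$. By (ii), this covers those columns and adds a point above them. It preserves (ii).

When no corner remains, Insert adds $(x+1,1)$, which lies outside $\mathrm{reg}(old)$. This proves the invariants.

Each of these moves increases $x$, so by (1) every round finishes. At that point no corner lies beyond $x$, and $E$ becomes the region of the next $old$. By (i), the regions of successive rounds form an increasing sequence. By (iii), the increase is strict whenever a round ends in state $\mathsf{dirty}$.

Every key was once the pair $(x,y)$ of a call in our sequence. By (1), all regions therefore lie in $\{1,\dots,k\}^2$. Hence only finitely many rounds are dirty.

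The first round is dirty, since $old=Nil$ and Finish is true in state $\mathsf{start}$. After the last dirty round, the region has some number $m\ge1$ of corners, and all letters are $\square$. Every later round accepts these corners in order and then finishes. If their letters form $w$, then $\delta(w)$ must be defined, since $N$ cannot refute true. The next list consists of the same corners with letters $\delta(w)$. Thus $m$ is good. ∎

### B.2 Ill-sorted closures

**Proof of Lemma 7.** Put $\underline0=Z$ and $\underline{n+1}=S\,\underline n^{\times5}$. Define the calls
$$[m,n,z]=\underline m\ Z^{\times5}\,S^{\times5}\,\underline n^{\times5}\,z.$$
If the machine steps from $(m,n,q)$ to $(m',n',q')$, substitution in the equations gives
$$\mathrm{body}[m,n,q]=[m,n,\mathsf{scan}]\lor[m',n',q'].$$
The body of $[m+1,n,\mathsf{scan}]$ is $[m,n,\mathsf{scan}]$, and the body of $[0,n,\mathsf{scan}]$ is false.

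*Suppose that the run visits finitely many configurations.* Let $N$ consist of:

1. all calls with last argument $\mathsf{go}$;
2. all calls headed by $Z$, $S$ or $T$ with last argument $\mathsf{check}$, except those $Z\,\mathbf u\,\mathbf s\,\mathbf y\,\mathsf{check}$ with $u^3=Z$, $s^4=S$ and $(u^0,s^0)\ne(Z,S)$;
3. all calls headed by $S$ or $T$ with last argument $\mathsf{isZ}$;
4. the calls $[m,n,q]$ and $[j,n,\mathsf{scan}]$, where $(m,n,q)$ is visited and $j\le m$.

This set is definable and contains the goal. We verify the trap property.

In group 1, the bodies for $Zero$, $S$ and $T$ are false. Those for $Succ$ and $Grow$ contain only stuck atoms and calls of group 1. The body for $Z$ is $\langle u\,u\,s\,u\rangle\,\mathsf{check}$. This supplies 15 closures, so it is stuck or has head $Z$, $S$ or $T$. If its head is $Z$, each resulting block holds five equal closures, so the exception in group 2 does not apply.

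In group 2, only the head $Z$ needs attention. There are three cases.

- If $u^3\ne Z$, then $\langle u\,u\,s\,u\rangle\,\mathsf{isZ}$ is stuck or belongs to group 3. It cannot have head $Z$, which takes exactly 15 closures.
- If $s^4\ne S$, then $\langle s\,u\,u\,s\,u\rangle\,\mathsf{isS}$ is stuck. Only the unapplied $S$ can accept 20 closures.
- Otherwise $u^3=u^0=Z$ and $s^0=S$, so the last conjunct is $[0,0,q_0]\in N$.

Calls in group 3 have false bodies. Group 4 is a trap by the equations at the start of the proof.

*Suppose that $N$ is a certificate determined by $k$-profiles.* The goal forces $(Succ^j\,Zero)\,\mathsf{go}\in N$ for every $j$. Lemma 4 gives $[0,0,\mathsf{go}]\in N$, and hence $[0,0,\mathsf{check}]\in N$. The calls $[0,0,\mathsf{isZ}]$ and $[1,0,\mathsf{isS}]$ have true bodies, so $[0,0,q_0]\in N$. Therefore $[m,n,\mathsf{scan}]\in N$ for every visited configuration $(m,n,q)$.

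If infinitely many configurations are visited, the first counter is unbounded, since only that counter is ever incremented. The number of positions of depth at most $k$ is bounded independently of the call. We can therefore choose a visited configuration and $1\le j<m$ such that $\underline j$ does not occur at those depths in $[m,n,\mathsf{scan}]$.

Put $\tau_0=T$ and $\tau_{h+1}=S\,\tau_h^{\times5}$. Replace every occurrence of $\underline j$ in this call by $\tau_h$, for sufficiently large $h$. By Lemma 2, the resulting call belongs to $N$. It has the form
$$\tau_{h+m-j}\ Z^{\times5}\,S^{\times5}\,t^{\times5}\,\mathsf{scan}.$$
Repeated use of the trap property puts $T\,Z^{\times5}\,S^{\times5}\,t^{\times5}\,\mathsf{scan}$ in $N$. Its body is true, a contradiction. ∎

## C Supplements for the decision procedure

### C.1 Preprocessing

**Proof of Lemma 8.** Move each label from its node to the parent. Formally, if a closure or call $t$ has children $t_1,\dots,t_n$ with root labels $\ell_1,\dots,\ell_n$, put
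$$\|t\|=f_{\ell_1,\dots,\ell_n}(\|t_1\|,\dots,\|t_n\|).$$
The sort of $\|t\|$ is the sequence of target sorts of the children of $t$. Uninhabited sorts are discarded. Represent a call $c$ with root label $q$ by $q(\|c\|)$. This is a bijection between calls and ground atoms.

At order at most 3, a relational parameter can be applied only to individuals. Such an application either gets stuck or changes only the root label of the closure. The outcome depends only on that label and the individuals. Consequently, $q$ and the root constructor of $\|c\|$ determine a formula $\varphi_{q,f}$ whose instance represents $\mathrm{body}(c)$. Add $\mathsf{goal}(\star)$, with the representation of the goal as its formula.

Two proper subterms of $c$ are equal exactly when their root labels and their encodings are equal. Hence $q$ and the $k$-profile of $\|c\|$ determine the $k$-profile of $c$. Conversely, the labels of $c$ up to depth $j$ determine $q$ and the $\equiv_j$-class of $\|c\|$. Both assertions follow. ∎

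### C.2 Elimination of equality

**Proof of Lemma 9.** Let $N$ be the given trap. Extend membership in $N$ to atoms on $k$-deep patterns by their profiles. Repeated use of Lemma 2(b) grounds any finite set of such patterns without changing their profiles. Therefore
$$q(f(\bar p))\in N\ \text{ implies that $N$ refutes }\varphi_{q,f}[\bar p],\quad\text{when all $p_i$ are $k$-deep.} \tag{2}$$

Let $W\ge1$ bound the number of positions of depth at most $k$. A pattern has subpatterns of every height up to its own. Thus a pattern of height at least $h+W$ has a subpattern of height at least $h$ that does not occur at depth at most $k$.

Terms of finite sorts have bounded height. We can therefore fix $H\ge1$ and choose, for each ground term $u$ of height $H$, a subterm $g(u)$ of infinite sort that does not occur at depth at most $k$ in $u$.

*Making high subterms distinct.* For a ground term $t$, define a $k$-deep pattern $t^\circ$ as follows. Within each occurrence of a subterm $u$ of height exactly $H$, replace all occurrences of $g(u)$ by a variable private to that occurrence of $u$. These occurrences of height $H$ are disjoint. The construction has three properties.

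- (i) If $t$ has height less than $H$, then $t^\circ=t$. At height $H$, the two have the same $k$-profile, by Lemma 2(a). At greater heights, $f(\bar t)^\circ=f(\bar t^{\,\circ})$, with disjoint variables in different children.
- (ii) A position that has height at least $H$ in $t$ carries, in $t^\circ$, a subpattern with a variable occurring nowhere outside it. This subpattern differs from those at all other positions. In particular, ground subpatterns of $t^\circ$ have height less than $H$.
- (iii) For $m=k+H+1$, the $k$-profile of $t^\circ$ depends only on the $\equiv_m$-class of $t$.

For (iii), that class determines which positions of depth at most $k$ have height at most $H$, and determines their entire subterms. The remaining positions take part in no equality, by (ii).

*The enlarged set.* A *scheme* is a pattern $p$ together with a ground term $r_x$ of height at least $H$ for each variable $x$. Let $p^*$ result from substituting $r_x^\circ$ for $x$, using disjoint variables for distinct $x$. This pattern is $k$-deep.

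A ground term *matches* the scheme if it is obtained by replacing each occurrence of each $x$, independently, by a term $\equiv_m r_x$. Define
$$N'=\{q(t):t\text{ matches a scheme }p\text{ with }q(p^*)\in N\}.$$
Schemes without variables show that $N\subseteq N'$.

*The set $N'$ is a trap.* Let $p$ witness $q(t)\in N'$, where $t=f(\bar t)$. We first arrange that $p$ is not a variable. If it is, then $t$ has height at least $H$, and $q(t^\circ)\in N$ by (iii). At height $H$, use the ground scheme $t$. At greater heights, use $f(\bar p)$, where $p_i=t_i$ for children of height less than $H$, and otherwise $p_i$ is a fresh variable assigned the term $t_i$. Both choices are witnesses by (i).

Now $p=f(\bar p)$, and (2) shows that $N$ refutes $\varphi_{q,f}[\bar p^{\,*}]$. For every term $s$ in this formula, $s[\bar t]$ matches $s[\bar p]$. Hence $N'$ refutes $\varphi_{q,f}[\bar t]$.

*The set $N'$ is local.* We need two facts about subpatterns $u,u'$ of a scheme.

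- (a) If $u$ contains a variable or has height at least $H$, then $u^*$ is not a proper subpattern of any $r_y^\circ$.
- (b) If $u^*=u'^*$, then $u=u'$.

For (a), if $u$ contains $y$, then $u^*$ is too large. If it contains another variable, then $u^*$ has a variable absent from $r_y^\circ$. If it is ground, apply (ii).

For (b), descending to a first difference would give $v^*=r_y^\circ$ for some $v\ne y$. The same size and variable arguments exclude non-ground $v$. A ground $v$ is excluded because $r_y^\circ$ is not ground.

Suppose that a witnessing scheme $p$ has height at least $H+W$. Choose a subpattern $g$ of height at least $H$ that does not occur at depth at most $k$. Replace all its occurrences by a fresh variable $x$, and let $r_x$ be $g$ with each $y$ replaced by $r_y$. This gives a smaller scheme $p_0$. Since $\equiv_m$ is a congruence, every term matching $p$ matches $p_0$.

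The patterns $p^*$ and $p_0^*$ have the same labels up to depth $k$. Call a position at these depths *outer* if it is a position of $p$, and *inner* if it lies strictly inside some $r_y^\circ$. We compare the equalities.

- Inner positions carry unchanged subpatterns.
- Equalities between outer positions are preserved by (b), since replacing all occurrences of $g$ by $x$ preserves equalities and inequalities.
- An outer position whose subpattern in $p$ does not contain $g$ is unchanged. One whose subpattern contains $g$ equals no inner position, before or after the change, by (a).

Thus $p_0$ is also a witness. Repeating the reduction gives a witness of height less than $H+W$. Membership in $N'$ therefore depends only on the $\equiv_{H+W+m}$-class. ∎

### C.3 Correctness of the algorithm

**Proof of Lemma 10, first direction.** Let $N$ be a certificate invariant under $\equiv_k$, with $k\ge1$. Put $\mathrm{val}(t)=\{q:q(t)\in N\}$. Take as the menu, at each sort, all values of $\mathrm{val}$. We first prove
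$$\mathrm{val}(f(\bar t))\subseteq[f](\mathrm{val}(t_1),\dots,\mathrm{val}(t_n)). \tag{3}$$

A *ladder* is a sequence of ground terms $t^0,\dots,t^k$ with $t^j\equiv_j t^k$ for every $j$. At a rule $(q,f,\Gamma)$, Prover maintains a ladder $(t_i^j)_j$ for each $x_i$, such that
$$q(f(\bar t^{\,k}))\in N,\qquad \Gamma=\{q'(x_i):q'\in\mathrm{val}(t_i^j)\text{ for some }j\}.$$
It suffices to show that he wins from every such rule, since constant ladders then give (3).

After Opponent's move, extend the ladders to subterms. For $s=g(\bar s)$, choose $s^0$ with $\mathrm{val}(s^0)=V(s)$, and put $s^{j+1}=g(\bar s^{\,j})$ for $j<k$. Induction on $s$ gives $s^j\equiv_j s[\bar t^{\,k}]$. These sequences are therefore ladders, and $\mathrm{val}(s^k)=\mathrm{val}(s[\bar t^{\,k}])$.

Let $\Delta$ contain $q'(s)$ whenever $q'\in\mathrm{val}(s^j)$ for some $j$. Call the least such $j$ its *level*. Since $N$ is a trap, $\Delta$ refutes $\varphi_{q,f}$.

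An atom $q'(g(\bar s))$ that needs a rule has some positive level $j+1$, so $q'(g(\bar s^{\,j}))\in N$. Prover names the rule given by the truncated ladders
$$s_i^0,\dots,s_i^j,s_i^j,\dots,s_i^j.$$
This maintains the invariant. The premises belong to $\Delta$, have level at most $j$, and keep their levels as assumptions of the next rule.

Levels never decrease along links, and they increase along strict links. No path has more than $k$ strict links, so Prover wins. This proves (3).

By (3), monotonicity and induction on $j$, every member of $\beta_j(t)$ contains $\mathrm{val}(t')$ for some $t'\equiv_j t$. Every member of $\beta_k(t)$ therefore contains $\mathrm{val}(t)$. The menu is justified. ∎

**Proof of Lemma 10, second direction.** Let a menu be justified with depth $D$. Choose $\gamma(t)\in\beta_0(t)$ contained in every member of $\beta_D(t)$. We may make this choice depend only on the $\equiv_D$-class of $t$.

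Fix finite-memory winning strategies from all rules won by Prover. A *state* is a rule together with a memory value, occurring at the start of a round under these strategies. Links form a finite graph on pairs $(S,\alpha)$ of a state and one of its assumptions. No cycle contains a strict link, since Opponent could otherwise reach that cycle and repeat it forever.

Put $h(x_i)=0$ and $h(g(\bar s))=1+\max_i h(s_i)$, where an empty maximum is 0. Choose $e\ge D$ that bounds $h$ on all terms in the system's formulas. Define
$$\rho(S,\alpha)=e\,(1+d(S,\alpha)),$$
where $d(S,\alpha)$ is the largest number of strict links on a path ending at $(S,\alpha)$. These *ranks* are at least $e$. They do not decrease along links, and they increase by at least $e$ along strict links.

Let $N_0=\{q(t):q\in\gamma(t)\}$. Obtain $N_{r+1}$ from $N_r$ by adding $q(f(\bar t))$ whenever some state $S$ has a rule $(q,f,\Gamma)$ with
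$$\alpha[\bar t]\in N_{\min\{r,\rho(S,\alpha)\}}\quad\text{for all }\alpha\in\Gamma. \tag{4}$$
Each $N_r$ is invariant under $\equiv_{D+r}$. The sequence stabilizes once $r$ exceeds all ranks. Its union $N$ is therefore local, and it contains $\mathsf{goal}(\star)$.

Say that a state $S$ with rule $(q,f,\Gamma)$ *supports* $q(f(\bar t))$ if $\alpha[\bar t]\in N_{\rho(S,\alpha)}$ for all $\alpha\in\Gamma$.

*Every member of $N$ is supported.* This is immediate for atoms added by (4). For $N_0$, define $E_0=\gamma$ and
$$E_{j+1}(f(\bar t))=[f](E_j(t_1),\dots,E_j(t_n)).$$
Then $E_j(t)\in\beta_j(t)$, so $\gamma(t)\subseteq E_D(t)$. Every winning rule belongs to some state, and all ranks are at least $D$. Induction on $j\le D$ now shows that $q\in E_j(t)$ implies $q(t)\in N_j$, and that this atom is supported when $j\ge1$. Taking $j=D$ proves the claim.

*The set $N$ is a trap.* Let $S$ support $q(f(\bar t))$. Have Opponent choose $V(s)=\gamma(s[\bar t])$, and let $\Delta$ be Prover's answer. For $a\in\Delta$, let $\mu(a)$ be the largest rank of an assumption reached from $a$ through zero or more premises, or 0 if there is none. We prove by induction on $s$ that
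$$a=q'(s)\in\Delta\quad\Longrightarrow\quad a[\bar t]\in N_{\mu(a)+h(s)}. \tag{5}$$

If $s$ is a variable, this follows from support. If $q'\in V(s)$, then $a[\bar t]\in N_0$.

Otherwise $s=g(\bar s)$, and choosing $a$ leads to a state $S'$ with a rule $(q',g,\Gamma')$. Take $\alpha'\in\Gamma'$, and let $b=\alpha'[\bar s]$ be the corresponding premise, on the term $s_i$. By induction, $b[\bar t]\in N_{\mu(b)+h(s_i)}$. This index is less than $\mu(a)+h(s)$. It is also at most $\rho(S',\alpha')$, for the following reasons.

- If $s_i$ is a variable, then $h(s_i)=0$ and there is a link from $b$ to $\alpha'$.
- Otherwise every assumption reached from $b$ has a strict link to $\alpha'$. Thus $\rho(S',\alpha')\ge\mu(b)+e$, which also holds when no assumption is reached.

Condition (4), applied to $S'$, proves (5). Hence $\Delta[\bar t]\subseteq N$, and $N$ refutes $\varphi_{q,f}[\bar t]$. So $N$ is a local certificate. ∎
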